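# Sharp Stability of the Latent Index Model Under Joint Relaxations of Monotonicity and Independence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vytlacil (2002) showed that an independent and monotone instrument is equivalent to a latent index model of selection. I prove a sharp quantitative version of this equivalence. If at most a share $\pi$ of the population defies each pair of instrument values, one latent index reproduces all but a fraction $\pi H/2$ of treatment decisions, where $H$ is the entropy of the instrument in bits. The constant $1/2$ is attained. For every instrument distribution I determine the worst case to within $5\pi$. For a continuous instrument it is $\frac{\pi}{2}\log_2\frac1\pi+O(\pi)$. The errors partly cancel in means: for large $H$, the worst-case bias of the integrated marginal treatment effect curve has exact order $\pi\sqrt H$. If the instrument is also $c$-dependent, the data lie within total variation distance $c+\pi H/2$ of a valid model with the same potential outcomes. This converts a single contamination breakdown point into a breakdown frontier. For continuous instruments the conversion is asymptotically unimprovable, even for data that satisfy every testable implication of instrument validity.

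## 1 Introduction

Much of instrumental variables (IV) analysis rests on an equivalence. Vytlacil (2002) proved that the independence and monotonicity conditions of Imbens and Angrist (1994) hold exactly when treatment can be written as $D=\mathbf 1\{U\le p(Z)\}$, with the instrument $Z$ independent of the potential outcomes and of a scalar $U$. This representation defines the marginal treatment effect (MTE) of Heckman and Vytlacil (2005) and supports the methods built on it.

The equivalence says nothing when the conditions hold only approximately. Picchetti (2026) measures the two failures on a common probability scale, by a share of defiers $\pi$ and a degree of dependence $c$. For a binary instrument and a binary outcome, he finds combinations of $c$ and $\pi$ under which a conclusion about the Local Average Treatment Effect (LATE) survives. The common scale raises a more basic question. How far from a valid IV model can a population with violations $(c,\pi)$ be, and at what rate does one violation trade against the other?

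With a binary instrument one can simply reassign the defiers. This fails for judges, prices or distances, because each pair of instrument values has its own defiers. However small $\pi$ is, a third of the population may violate monotonicity somewhere. It is then unclear whether any latent index model is close to the truth.

I answer the question for arbitrary instruments, with three results.

First, the latent index model is stable, and its error is governed by the entropy $H$ of the instrument. An explicit index, obtained from the isotonic regression of each individual's potential treatments, gets at most a fraction $\pi H/2$ of decisions wrong. For rich instruments the entropy is capped at about $\log_2(1/\pi)$. A lower bound matches this to within $5\pi$ for every instrument distribution.

Second, the same index gives the MTE a meaning without monotonicity. The usual identity between the regression of the outcome on the instrument and the integrated MTE holds up to an error of order $\pi\sqrt H$. No index achieves a better order.

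Third, the two violations add. A conclusion drawn from the valid model survives violations $(c,\pi)$ if it survives contamination of a fraction $c+\pi H/2$ of the data. In the worst case, one point of defiers therefore costs as much as $H/2$ points of dependence.

**Related Literature:** The paper draws on three literatures. The first is sensitivity analysis for IV. For a binary instrument, de Chaisemartin (2017) and Noack (2021) study defiers, and Duarte (2026) computes sensitivity bounds by linear programming. Diegert, Masten and Poirier (2026) relax exogeneity without imposing monotonicity. Picchetti (2026), the starting point here, relaxes both conditions together. Breakdown points for identification come from Horowitz and Manski (1995), and $c$-dependence and breakdown frontiers from Masten and Poirier (2018, 2020).

The second literature studies the MTE without monotonicity. Klein (2010) approximates the bias caused by random departures from a given index model. Sigstad (2024) finds weaker exact conditions under which particular MTE-based estimands remain valid. I assume no underlying index and no structure on the departures. I know of no earlier bound on the distance to the index model in terms of pairwise defier shares.

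The third is monotonicity testing in computer science. Ergün et al. (2000) use binary search, Ailon and Chazelle (2006) connect the problem to entropy, and Chakrabarty et al. (2014) obtain upper and lower bounds from search trees. Their arguments can be adapted to give the upper bound in Theorem 1 up to a constant factor, and my examples also use search trees. The exact constant and the $\sqrt H$ rate come from two inequalities for isotonic regression, Lemmas 1 and 3, which to my knowledge are new.

**Outline of the paper:** Section 2 sets up the model. Section 3 constructs the index. Section 4 treats the MTE, the breakdown frontier and the LATE. Section 5 gives a confidence statement and Section 6 concludes. Proofs are in Appendix A, the lemmas in Appendix B, and the extremal populations in Appendix C.

## 2 General Framework

### Setup

The instrument $Z$ has law $\nu$ on a standard Borel space $\mathcal Z$. An individual's type $W$, also standard Borel, determines potential outcomes $Y(0),Y(1)$ in a Borel set $\mathcal Y\subseteq\mathbb R$. It also determines potential treatments $D(z)\in\{0,1\}$, jointly measurable in $(z,W)$. A *population* consists of these maps and a joint law of $(W,Z)$.

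Write $p(z)=\mathbb P(D(z)=1)$. Total variation distance is $\mathrm{TV}(P,Q)=\sup_A|P(A)-Q(A)|$, and $\log$ is to base 2. All results can be read conditionally on a discrete covariate.

**Assumption 1 (exclusion):** The observed variables are $Z$, $D=D(Z)$ and $Y=Y(D)$. Their law is $P$.

**Assumption 2 ($c$-dependence):** Almost surely, $\mathrm{TV}(\mathbb P(Z\in\cdot\mid W),\nu)\le c$.

For binary $Z$ this reads $|\mathbb P(Z=1\mid W)-\mathbb P(Z=1)|\le c$. It conditions on the whole type, so it is stronger than the version in Picchetti (2026), which conditions on $(Y(D(z)),D(z))$ for one $z$ at a time.

**Assumption 3 (defiers):** If $p(z)\le p(z')$, then $\mathbb P(D(z)=1,D(z')=0)\le\pi$.

Equivalently, of the two groups that switch treatment between $z$ and $z'$, the smaller has mass at most $\pi$. No order on $\mathcal Z$ is assumed. I take $0<\pi\le1$.

Let $H(\cdot)$ denote Shannon entropy in bits. The *effective entropy* of the instrument is
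$$H_\pi=\sup\{H(\kappa(Z)):\ \kappa\text{ is measurable and takes at most }\lceil1/\pi\rceil\text{ values}\}.$$
It equals $H(Z)$ if $Z$ has at most $\lceil1/\pi\rceil$ values, and $\log\lceil1/\pi\rceil$ if $\nu$ is atomless.

### Target Parameters

A *latent index* is a uniform variable $U$ on $[0,1]$ that is a function of $W$ and of auxiliary random numbers independent of $(W,Z)$. Given a measurable $g:\mathcal Z\to[0,1]$, the fraction of decisions that it gets wrong is
$$\mathrm{Err}(U,g)=\int\mathbb P\big(D(z)\ne\mathbf 1\{U\le g(z)\}\big)\,\nu(dz).$$
A population is *valid* if $D(z)=\mathbf 1\{U\le g(z)\}$ for a uniform $U$, and $Z$ is independent of $(Y(0),Y(1),U)$.

For measurable $\varphi:\mathcal Y\to[0,1]$, define
$$MTE_\varphi(u)=\mathbb E[\varphi(Y(1))-\varphi(Y(0))\mid U=u],$$
$$B_\varphi(z)=\mathbb E[\varphi(Y(D(z)))]-\mathbb E[\varphi(Y(0))]-\int_0^{p(z)}MTE_\varphi(u)\,du .$$
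MTE methods rely on the identity $B_\varphi=0$, which holds in a valid population.

## 3 Approximation of Potential Treatments

Suppose first that $\mathcal Z=\{z_1,\dots,z_K\}$, with masses $\nu_j>0$ and $p(z_1)\le\dots\le p(z_K)$. For each individual, let $q(z_1)\le\dots\le q(z_K)$ be the nondecreasing vector that minimizes $\sum_j\nu_j(D(z_j)-q(z_j))^2$. Put $g(z_j)=g_j=\mathbb E[q(z_j)]$, with $g_0=0$ and $g_{K+1}=1$.

Draw independent uniforms $V,V'$. Let $T=\min\{j:V\le q(z_j)\}$, with $T=K+1$ if there is no such $j$, and set
$$U=g_{T-1}+V'(g_T-g_{T-1}).$$
Since $\mathbb P(T\le j)=g_j$, the variable $U$ is uniform and
$$\mathbb P(U\le g(z)\mid W)=q(z).\tag{1}$$
I call $U$ the *isotonic index*. It does not use the outcomes, and it reproduces exactly every individual whose potential treatments are already nondecreasing. The passage from $q$ to $(U,g)$ works for any random nondecreasing vector in $[0,1]^K$.

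The next result bounds the randomness left in $q$. Lay out consecutive intervals $I_1,\dots,I_K$ of lengths $\nu_1,\dots,\nu_K$ in $[0,1]$, and let $h$ be the binary entropy function in bits.

**Proposition 1.** *Suppose $\mathcal Z$ is finite and Assumption 3 holds. The weights*
$$w_{jk}=\frac1{\ln2}\int_{I_j}\int_{I_k}\frac{dt\,ds}{t-s},\qquad j<k,$$
*sum to $H(Z)$, and*
$$\mathbb E\int h(q(z))\,\nu(dz)\ \le\ \sum_{j<k}w_{jk}\,\mathbb P(D(z_j)>D(z_k))\ \le\ \pi H(Z).$$
*Moreover, for every $\nu$, if $3(K-1)\pi\le1$ then some population attains equality throughout.*

For a general instrument, divide $[0,1]$ into $\lceil1/\pi\rceil$ equal intervals, and group the values $z$ by the interval containing $p(z)$. Choose one representative in each nonempty group, and let $r(z)$ be the representative of $z$. The *rounded isotonic index* is the isotonic index for the finite instrument $r(Z)$, with $g(z)=g(r(z))$. Groups of $\nu$-measure zero are ignored.

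**Theorem 1.** *Suppose Assumption 3 holds.*

*(a) If $\mathcal Z$ is finite, the isotonic index satisfies $\mathrm{Err}(U,g)\le\frac\pi2H(Z)$.*

*(b) For any instrument, the rounded isotonic index satisfies $\mathrm{Err}(U,g)\le\frac\pi2H_\pi+3\pi$.*

*Moreover, for every $\nu$ and $\pi$ there is a population satisfying Assumptions 1–3 with $c=0$ in which every latent index $U$ and every $g$ have*
$$\mathrm{Err}(U,g)\ge\tfrac\pi2H_\pi-2\pi .$$
*If $Z$ is uniform on $K=2^m$ points and $3(K-1)\pi\le1$, this lower bound improves to $\frac\pi2H(Z)$, so (a) is exact.*

For a continuous instrument the worst-case error is thus $\frac\pi2\log\frac1\pi+O(\pi)$. It vanishes with $\pi$, but not linearly. The proof of (a) also shows that $\pi$ can be replaced by the $w$-weighted average of the pairwise defier shares.

A different index controls all instrument values at once.

**Corollary 1.** *Suppose Assumption 3 holds. There are a latent index $U$ and a function $g$ such that*
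$$\sup_z\ \mathbb P\big(D(z)\ne\mathbf 1\{U\le g(z)\}\big)\le\tfrac\pi2\log\lceil1/\pi\rceil+3\pi .$$
*If $\mathcal Z$ has $K$ points, the bound $\frac\pi2\log K$ can also be achieved.*

Hence every complier group $\{D(z)<D(z')\}$ coincides with the interval $\{g(z)<U\le g(z')\}$ of one common index, up to an event of probability at most twice this bound.

## 4 Partial Identification of Treatment Effects

### 4.1 The Marginal Treatment Effect

Theorem 1 leaves two questions open. Its threshold $g$ need not be the propensity score $p$. It also counts every wrong decision, although errors in opposite directions may cancel in a mean. The next theorem addresses both. Norms are those of $L^2(\nu)$.

**Theorem 2.** *Suppose Assumption 3 holds. There is an absolute constant $C$ such that the rounded isotonic index satisfies*
$$\sup_\varphi\|B_\varphi\|\le C\pi\sqrt{H_\pi}+6\pi,\qquad \mathrm{Err}(U,p)\le\tfrac\pi2H_\pi+C\pi\sqrt{H_\pi}+6\pi .$$
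*If $\mathcal Z$ is finite, the isotonic index satisfies both bounds with $H(Z)$ in place of $H_\pi$ and without the terms $6\pi$.*

*Moreover, let $\mathcal Y=\mathbb R$. For every $\nu$ and $\pi$ with $H_\pi\ge4$, there is a population satisfying Assumptions 1–3 with $c=0$ in which every latent index has*
$$\sup_\varphi\|B_\varphi\|\ge\tfrac\pi2\sqrt{H_\pi-4}.$$

Vytlacil's own representation, $\mathbf 1\{U\le p(z)\}$, therefore attains the optimal leading term of Theorem 1. The bias bound concerns integrals of the MTE, not its value at a point. An estimand $\int\lambda(z)\,\mathbb E[\varphi(Y(D(z)))]\,\nu(dz)$ differs from its MTE representation by at most $\|\lambda\|\|B_\varphi\|$.

The proof gives $C=1200$, so the content of Theorem 2 is the rate. For numerical work the first term in the minimum below is more useful.

**Corollary 2.** *Suppose Assumptions 1–3 hold. For either isotonic index and every $\varphi$,*
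$$\mathbb E\left|\,\mathbb E[\varphi(Y)\mid Z]-\mathbb E[\varphi(Y(0))]-\int_0^{\mathbb P(D=1\mid Z)}MTE_\varphi(u)\,du\,\right|\le2c+\min\{2\,\mathrm{Err}(U,g),\ \|B_\varphi\|\}.$$

### 4.2 Breakdown Frontier

A *conclusion* is a set $\mathcal C$ of laws of $(Y(0),Y(1))$. It may concern the average effect, quantile effects or the distribution of individual effects. Its contamination breakdown point in the valid model is
$$\eta(P)=\inf_Q\mathrm{TV}(P,Q),$$
where $Q$ ranges over the observed laws of valid populations that have instrument law $\nu$ and violate $\mathcal C$. This number involves neither $c$ nor $\pi$.

Let $R(\pi)$ be the smallest of the following quantities that apply:
$$\tfrac\pi2H_\pi+3\pi;\qquad\tfrac\pi2H(Z)\ \text{ if }\mathcal Z\text{ is finite};\qquad\tfrac\pi2|\mathcal Y|^2\ \text{ if }\mathcal Y\text{ is finite}.$$

**Theorem 3.** *Suppose Assumptions 1–3 hold. There is a valid population, with the same law of $(Y(0),Y(1))$ and the same law of $Z$, whose observed law $Q$ satisfies $\mathrm{TV}(P,Q)\le c+R(\pi)$. Consequently any conclusion is true if*
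$$c+R(\pi)<\eta(P).\tag{2}$$

*Moreover, let $\nu$ be atomless, $\mathcal Y=\mathbb R$, $\pi\le1/6$, $c\le1/2$ and $L=\log(1/\pi)$. Consider the conclusion $\mathbb P(|Y(1)-Y(0)|>1)>0$. There is a population satisfying Assumptions 1–3 in which this conclusion is false, although $P$ is also generated by a valid population and*
$$\eta(P)\ge(1-7\pi L)\,c+\tfrac\pi2(L-4).\tag{3}$$

As $\pi\to0$, the ratio of the right side of (3) to $c+R(\pi)$ tends to one, uniformly in $c$. So neither leading coefficient in (2) can be reduced, and testing instrument validity first does not help. This is a worst-case statement. For a particular $P$ and conclusion, the robust region can be larger than (2).

The logarithm in the frontier needs both a rich instrument and a rich outcome. With a binary outcome, $c+2\pi<\eta(P)$ suffices for every instrument.

#### 4.2.1 Numerical Illustration

Take 64 judges with equal caseloads, and suppose that at most 0.5% of defendants defy any given pair of judges. In population I of Appendix C, 31.5% of defendants violate monotonicity. Even so, in every such design a latent index reproduces at least 98.5% of decisions, and in population I no index does better. Any conclusion with $\eta(P)>c+0.015$ is true.

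### 4.3 The LATE

Fix $z,z'$ and assume $p(z)\le p(z')$, so that compliers are at least as numerous as defiers. Let $CO=\{D(z)<D(z')\}$. Now allow a conclusion to be any set of laws of $(Y(0),Y(1),\mathbf 1_{CO})$, and restrict the infimum defining $\eta(P)$ to valid populations with $g(z)\le g(z')$.

**Proposition 2.** *Suppose $\mathcal Z$ is finite and Assumptions 1–3 hold. Such a conclusion is true if $c+\frac\pi2H(Z)+2\pi<\eta(P)$. If $Z$ is binary, the term $2\pi$ can be dropped.*

For example, let $Z$ be a fair coin and $\mathcal Y\subseteq[0,1]$. Let $RF=\mathbb E[Y\mid Z=1]-\mathbb E[Y\mid Z=0]$. A valid population without a positive LATE has a nonpositive reduced form, so $\eta(P)\ge RF/2$. The LATE is therefore positive if
$$2c+\pi<RF .$$
For the nearly balanced same-sex instrument, Picchetti (2026) estimates a frontier with intercepts $\pi=0.008$ and $c\approx0.004$. That ratio is the exchange rate of an instrument carrying one bit.

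## 5 Estimation and Inference

Given $R(\pi)$, the region (2) depends on the data through one scalar. A lower confidence bound for that scalar covers the whole region at once.

**Proposition 3.** *Suppose $\mathcal Y$ and $\mathcal Z$ are finite, and let $S=2|\mathcal Y||\mathcal Z|$. Let $\widehat P$ be the empirical law of $N$ independent draws from $P$. With probability at least $1-\alpha$, simultaneously for all conclusions,*
$$\eta(P)\ge\eta(\widehat P)-\sqrt{S/N}-\sqrt{2\ln(1/\alpha)/N}.$$

Combined with $H(Z)\le\log|\mathcal Z|$, this gives a lower confidence band for the breakdown frontier. The band is conservative. It holds at every sample size and every instrument strength, and it requires no differentiability.

## 6 Conclusion

Vytlacil's equivalence is stable under joint violations of monotonicity and independence. Defiers cost $\pi/2$ per bit of instrument entropy in treatment decisions, and order $\pi\sqrt H$ in the integrated MTE. Dependence adds $c$ to the distance from a valid model. I have not determined the best constant in Theorem 2 or the exact $O(\pi)$ term for continuous instruments.

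## Appendix A

When $\mathcal Z$ is finite, identify an individual with the function $f$ on $[0,1]$ that equals $D(z_j)$ on $I_j$. Its isotonic regression $\tilde f$, described in Appendix B, equals $q(z_j)$ on $I_j$.

The lower bounds use the following fact, obtained by averaging over $z$ and $z'$. If $A,A'$ are disjoint and $e\ge0$, then
$$e(z)+e(z')\ge x\ \text{ for all }z\in A,\ z'\in A'\quad\Longrightarrow\quad\int_{A\cup A'}e\,d\nu\ge x\min\{\nu(A),\nu(A')\}.\tag{4}$$

### Proof of Proposition 1

#### Validity

Let $\phi(x)=x\ln x$. Direct integration gives
$$\int_0^a\int_0^b\frac{dv\,du}{u+v}=\phi(a+b)-\phi(a)-\phi(b).\tag{5}$$
With $s_k=\nu_1+\dots+\nu_k$, it follows that $\ln2\sum_{j<k}w_{jk}=\phi(s_k)-\phi(s_{k-1})-\phi(\nu_k)$ for each fixed $k$. Summing over $k$ shows that the weights total $H(Z)$.

The product $f(s)(1-f(t))$ vanishes when $s$ and $t$ lie in the same $I_j$. Taking expectations in Lemma 1 therefore gives the first inequality. Assumption 3 gives the second.

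#### Sharpness

Use population I with singleton cells. For group $(v,2)$, the isotonic regression equals $\nu(L_v)/\nu(J_v)$ on $J_v$, and is 0 or 1 elsewhere. For all other groups it takes only the values 0 and 1. The left side is thus $\pi\sum_v\nu(J_v)h(\nu(L_v)/\nu(J_v))$, which equals $\pi H(Z)$ by the chain rule for entropy. ∎

### Proof of Theorem 1

#### Validity

On each block, $\tilde f$ is the mean of $f$. By (1),
$$\mathrm{Err}(U,g)=\mathbb E\int_0^1\big[f(1-\tilde f)+(1-f)\tilde f\big]=\mathbb E\int_0^12\tilde f(1-\tilde f).$$
We have $4\theta(1-\theta)\le h(\theta)$. Indeed, $1-h(\frac{1+x}2)=\sum_{i\ge1}x^{2i}/(2i(2i-1)\ln2)\le x^2$, because the coefficients sum to one. Proposition 1 now gives (a).

For (b), Assumption 3 implies
$$\mathbb P\big(D(z)\ne D(r(z))\big)\le|p(z)-p(r(z))|+2\pi\le3\pi.\tag{6}$$
Apply (a) to $r(Z)$ and use $H(r(Z))\le H_\pi$.

#### Sharpness

Let $n=\lceil1/\pi\rceil$. Take a partition into at most $n$ cells whose entropy is close to $H_\pi$, and merge its cells three at a time. This loses at most $\log3<2$ bits. After absorbing null cells, we obtain $K\le\lceil n/3\rceil$ cells of positive mass with entropy at least $H_\pi-2$. Since $3(K-1)\le n-1<1/\pi$, population I is defined on this partition. Lemma 4 gives
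$$\sum_va_v\ge(H_\pi-4)/2.\tag{7}$$

Fix any $(U,g)$ and a node $v$. Let $e_v(z)$ be the sum of the conditional error probabilities at $z$ of groups $(v,1)$ and $(v,2)$. Take $z\in L_v$ and $z'\in R_v$. At $(z,z')$, group $(v,1)$ has treatments $(0,1)$ and group $(v,2)$ has $(1,0)$.

If $g(z)\le g(z')$, the index cannot produce $(1,0)$. Otherwise it cannot produce $(0,1)$. In both cases $e_v(z)+e_v(z')\ge1$. By (4), $\mathrm{Err}(U,g)\ge\pi\sum_va_v$, and (7) gives the claim.

For $2^m$ equally likely values, use singleton cells. Then $\sum_va_v=m/2$. ∎

### Proof of Corollary 1

Let $\mathcal Z$ have $K$ points. Consider all rules that map $(D(z_j))_j\in\{0,1\}^K$ to a nondecreasing $q\in[0,1]^K$. They form a compact convex set. Each error probability $e_j=\mathbb E|D(z_j)-q(z_j)|$ is affine in the rule, because $D(z_j)$ is binary.

Assumption 3 does not involve $\nu$. So for every positive probability vector $\mu$, Theorem 1(a) supplies a rule with $\sum_j\mu_je_j\le\frac\pi2\log K$. By compactness this extends to all probability vectors. The minimax theorem gives one rule with $\max_je_j\le\frac\pi2\log K$, and (1) turns it into an index.

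In general, apply this to the representatives of all nonempty groups and use (6). ∎

### Proof of Theorem 2

#### Validity

For a function $\Delta$ of $W$ with $|\Delta|\le1$, put
$$b_\Delta(z)=\mathbb E\big[\Delta\,(D(z)-\mathbf 1\{U\le g(z)\})\big].$$
Suppose first that $\mathcal Z$ is finite and $U$ is the isotonic index. View $b=b_\Delta$ as a step function on $[0,1]$, and let $\Omega$ be the set of pairs $s<t$ that lie in different intervals $I_j$. By (1), Lemma 3 with $\lambda=b$, and Assumption 3,
$$\|b\|^2=\mathbb E\Big[\Delta\int_0^1(f-\tilde f)\,b\Big]\le\pi\iint_\Omega k_b\le\pi\Big(\iint_\Omega\frac1{t-s}\Big)^{1/2}\Big(\iint_\Omega(t-s)k_b^2\Big)^{1/2}.$$
The first integral on the right equals $H(Z)\ln2$, and the second is at most $700^2\|b\|^2$. Hence $\|b_\Delta\|\le600\pi\sqrt{H(Z)}$. For the rounded index, (6) then gives $\|b_\Delta\|\le600\pi\sqrt{H_\pi}+3\pi$.

Taking $\Delta=1$ shows that $\|p-g\|$ obeys the same bound. Since $U$ is uniform, $\mathbf 1\{U\le g(z)\}$ and $\mathbf 1\{U\le p(z)\}$ differ with probability $|p(z)-g(z)|$. Therefore $\mathrm{Err}(U,p)\le\mathrm{Err}(U,g)+\|p-g\|$.

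With $\Delta=\varphi(Y(1))-\varphi(Y(0))$ we also have
$$B_\varphi(z)=\mathbb E\big[\Delta\,(D(z)-\mathbf 1\{U\le p(z)\})\big],\qquad|B_\varphi|\le|b_\Delta|+|p-g|.\tag{8}$$
Both claims follow with $C=1200$.

#### Sharpness

Use population I on the partition that gives (7), and fix any index $U$. Put
$$e_v(z)=f_v(z)-\mathbb P\big(U\le p(z)\mid\text{group }(v,2)\big).$$
Since $p$ is nondecreasing along the cells, the subtracted probability is at most some number $x\in[0,1]$ on $L_v$ and at least $x$ on $R_v$. Thus $\|e_v\|^2\ge a_v((1-x)^2+x^2)\ge a_v/2$.

Draw independent fair signs $\varepsilon_v$. Let $\varphi$ be the indicator of the set that consists of $10v,10v+1$ for each $v$ with $\varepsilon_v=1$, and of $10v+2,10v+3$ for each $v$ with $\varepsilon_v=-1$. Then $\Delta=\varepsilon_v$ in group $(v,2)$, and $\Delta=0$ in all other groups. By (8), $B_\varphi=\pi\sum_v\varepsilon_ve_v$. The average of $\|B_\varphi\|^2$ over the signs is
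$$\pi^2\sum_v\|e_v\|^2\ge\pi^2(H_\pi-4)/4 .$$
Some choice of signs attains at least this value. ∎

### Proof of Corollary 2

Assumption 2 gives
$$\int\mathrm{TV}(\mathbb P_{W\mid Z=z},\mathbb P_W)\,\nu(dz)=\mathrm{TV}(\mathbb P_{W,Z},\mathbb P_W\otimes\nu)=\mathbb E\,\mathrm{TV}(\mathbb P_{Z\mid W},\nu)\le c.\tag{9}$$
So $\mathbb E[\varphi(Y)\mid Z=z]$ is within $c$ of $\mathbb E[\varphi(Y(D(z)))]$ in $L^1(\nu)$. Likewise $\mathbb P(D=1\mid Z=z)$ is within $c$ of $p(z)$. As $|MTE_\varphi|\le1$, the left side of the claim is at most $2c+\int|B_\varphi|\,d\nu$.

This integral is at most $\|B_\varphi\|$. It is also at most $2\,\mathrm{Err}(U,g)$, because each of the two terms bounding $|B_\varphi(z)|$ in (8) is at most the error probability at $z$. ∎

### Proof of Theorem 3

#### Validity

First replace $Z$ by an independent draw from $\nu$. By (9), this moves the observed law by at most $c$. Then replace $D(z)$ by $\mathbf 1\{U\le g(z)\}$, which moves it by at most $\mathrm{Err}(U,g)$. The resulting population is valid and has the same potential outcomes. Theorem 1 gives the first two expressions for $R(\pi)$.

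For finite $\mathcal Y$, change the second step as follows. For $y\in\mathcal Y^2$, let $m_y=\mathbb P((Y(0),Y(1))=y)$ and $F_y(z)=\mathbb P((Y(0),Y(1))=y,\ D(z)=1)$. Define
$$\tilde F_y(z)=\tfrac12\sup_{p(z')\le p(z)}F_y(z')+\tfrac12\inf_{p(z')\ge p(z)}F_y(z').$$
This is a nondecreasing function of $p(z)$ with values in $[0,m_y]$. By Assumption 3, the supremum lies in $[F_y(z),F_y(z)+\pi]$ and the infimum in $[F_y(z)-\pi,F_y(z)]$. So $|\tilde F_y-F_y|\le\pi/2$.

The vectors $(\tilde F_y(z))_y$, together with $0$ and $(m_y)_y$, form a chain in the coordinatewise order. Parametrize its closure by the coordinate sum $u$ and interpolate linearly. This gives continuous nondecreasing functions $\Phi_y$ on $[0,1]$ with $\sum_y\Phi_y(u)=u$.

Define a valid population by $\mathbb P((Y(0),Y(1))=y,\ U\le u)=\Phi_y(u)$ and $g=\sum_y\tilde F_y$. At each $z$, the law of $(Y(0),Y(1),D(z))$ has moved by $\sum_y|\tilde F_y(z)-F_y(z)|\le\frac\pi2|\mathcal Y|^2$.

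Finally, if the conclusion were false, the valid population just constructed would violate it. That would give $\eta(P)\le c+R(\pi)$, contrary to (2).

#### Sharpness

Use population II. Appendix C shows that it satisfies Assumptions 1–3, that $|Y(1)-Y(0)|\le1$, and that its observed law is also generated by a valid population.

Let $Q$ come from any valid population with instrument law $\nu$ and $|Y(1)-Y(0)|\le1$ almost surely. Write $P_z,Q_z$ for the laws of $(Y,D)$ given $Z=z$, and $|\cdot|_1$ for the total mass of the absolute value of a signed measure. Then $2\,\mathrm{TV}(P,Q)=\int|P_z-Q_z|_1\,d\nu$.

*Step 1: separating the nodes.* Each node, and each of the two residual groups, has its own set $S_v$ of outcome values. Distinct sets are at distance at least 7. Let $P_z^v$ be the restriction of $P_z$ to $Y\in S_v$.

In the valid population, let class $v$ consist of the individuals with $Y(0)\in S_v$ or $Y(1)\in S_v$. The classes are disjoint. Let $Q_z^v$ be the contribution of class $v$ to $Q_z$, and put $d_v(z)=|P_z^v-Q_z^v|_1$. Only class $v$ puts mass on $S_v$, and $P_z$ puts no mass outside $\bigcup_vS_v$. Hence
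$$|P_z-Q_z|_1\ge\sum_vd_v(z).$$

*Step 2: the cost of dependence.* Let $M_v$ be the mass of the node or residual group in population II, so $M_v=3\pi$ for a node. The mass of $P_z^v$ is $(1-2c)M_v$ on the home half of $v$, and $(1+2c)M_v$ on the other half. The mass of $Q_z^v$ does not depend on $z$. So for $z,z'$ in opposite halves,
$$d_v(z)+d_v(z')\ge4cM_v.\tag{10}$$

*Step 3: the cost of defiers.* For a node $v$, and for $z\in L_v$ and $z'\in R_v$, I claim that
$$d_v(z)+d_v(z')\ge2(1-2c)\pi.\tag{11}$$
It suffices to find $G(y,d)\in\{-1,1\}$ with
$$\int G\,d(P_z^v-P_{z'}^v)=2(1-2c)\pi,\qquad\int G\,d(Q_z^v-Q_{z'}^v)\le0 .$$

If $g(z)>g(z')$ in the valid population, take $G=1-2d$. The three groups of the node contribute $2,-2,2$ to the first integral, each with weight $(1-2c)\pi$. The second integral is nonpositive because everyone treated at $z'$ is treated at $z$.

If $g(z)\le g(z')$, let $G(y,0)=1$ exactly when $y=10v$, and let $G(y,1)=-1$ exactly when $y=10v+3$. The three groups now contribute $0,2,0$. In the valid population, only individuals untreated at $z$ and treated at $z'$ contribute, each by $G(Y(0),0)-G(Y(1),1)$. This is positive only if $(Y(0),Y(1))=(10v,10v+3)$, which is excluded. This proves (11).

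*Step 4: adding up.* For a node, apply (4) to (11) on $L_v$ and $R_v$. Apply it also to (10), on the rest of the home half, which has mass $\frac12-2a_v$, and on the other half. This gives
$$\int d_v\,d\nu\ge2(1-2c)\pi a_v+\big(\tfrac12-2a_v\big)12c\pi=2cM_v+2(1-14c)\pi a_v .$$
For a residual group, (10) gives $\int d_v\,d\nu\ge2cM_v$. Since the $M_v$ sum to one and the $a_v$ sum to $m/2$,
$$\mathrm{TV}(P,Q)\ge c+(1-14c)\pi m/2=(1-7\pi m)c+\pi m/2 .$$
Now $L-4\le m\le L$ gives (3). ∎

### Proof of Proposition 2

Order $\mathcal Z$ by $p$ so that $z=z_a$ and $z'=z_b$ with $a<b$. Start from the sequence $\mathbf 1\{U\le g(z_j)\}$ of the isotonic index, and overwrite it as follows.

- If $D(z_a)=1$, put ones at $j\ge a$.
- If $D(z_a)=0$ and $D(z_b)=1$, put zeros at $j\le a$ and ones at $j\ge b$.
- If $D(z_a)=D(z_b)=0$, put zeros at $j\le b$.

The new sequence is nondecreasing, so it has an index representation. Its complier group for $(z,z')$ is exactly $CO$. An overwritten entry $j$ can differ from $D(z_j)$ only if the individual defies the pair $\{z_j,z_a\}$ or the pair $\{z_j,z_b\}$. The error therefore rises by at most $2\pi$.

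If $Z$ is binary, instead turn all defiers into always-takers or all into never-takers, whichever changes fewer decisions. This preserves $CO$, with error at most $\pi\min\{\nu_1,\nu_2\}\le\frac\pi2H(Z)$.

In both cases, conclude as in the validity part of Theorem 3. ∎

### Proof of Proposition 3

Replacing the instrument law $\nu$ of a valid population by the empirical law $\widehat\nu$ keeps the population valid and does not affect the conclusion. It moves the observed law by $\mathrm{TV}(\widehat\nu,\nu)\le\mathrm{TV}(\widehat P,P)$. So $\eta(\widehat P)\le\eta(P)+2\,\mathrm{TV}(\widehat P,P)$.

By Cauchy–Schwarz, $\mathbb E\,\mathrm{TV}(\widehat P,P)\le\frac12\sqrt{S/N}$. One observation changes $\mathrm{TV}(\widehat P,P)$ by at most $1/N$. By McDiarmid's inequality, it exceeds its mean by $\sqrt{\ln(1/\alpha)/(2N)}$ with probability at most $\alpha$. ∎

## Appendix B

A *word* is a $\{0,1\}$-valued function $f$ on a bounded interval, with finitely many jumps. Its isotonic regression $\tilde f$ is its $L^2$ projection on the nondecreasing functions.

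Call a subinterval $B$ a *block* if every initial segment of $B$ has $f$-mean at least $\theta_B$, the mean of $f$ on $B$. Equivalently, every final segment has mean at most $\theta_B$. A block is *mixed* if $0<\theta_B<1$.

I use the standard fact that $\tilde f$ is the slope of the greatest convex minorant of the primitive of $f$ (Robertson, Wright and Dykstra, 1988, Chapter 1). It implies that the domain splits into finitely many blocks with $\tilde f=\theta_B$ on each, and that $\tilde f$ jumps only where $f$ does.

**Lemma 1.** *For every word $f$,*
$$\ln2\int h(\tilde f)\ \le\ \mathcal I(f):=\iint_{s<t}\frac{f(s)(1-f(t))}{t-s}\,ds\,dt .$$

**Proof:** Discard the pairs $(s,t)$ in different blocks. It then suffices to show $\mathcal I(f)\ge|B|\,h(\theta)\ln2$ when the whole domain is a block $B$ with mean $\theta\in(0,1)$. Fix $\theta$ and use induction on the number of runs, the empty word being trivial.

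The block starts with ones and ends with zeros. So at some point $x$ a run of ones of length $a$ is followed by a run of zeros of length $b$. Put $\ell=\min\{a/\theta,\ b/(1-\theta)\}$. Delete the piece $[x-\theta\ell,\ x+(1-\theta)\ell]$ and close the gap, obtaining a word $f'$ with fewer runs.

The piece has mean $\theta$, so the primitive of $f-\theta$ is unchanged at all remaining points. Hence $f'$ is empty or is a block with mean $\theta$. It remains to show that
$$\mathcal I(f)-\mathcal I(f')\ge\ell\,h(\theta)\ln2 .$$

Let $A$ be the set of distances $u$ from the piece at which there is a one on its left. Let $A'$ be the set of distances $v$ at which there is a zero on its right. By (5), pairs inside the piece contribute exactly $\ell\,h(\theta)\ln2$ to the difference. Pairs with one point in the piece contribute
$$\int_A\ln\frac{u+\ell}{u+\theta\ell}\,du+\int_{A'}\ln\frac{v+\ell}{v+(1-\theta)\ell}\,dv.\tag{12}$$
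Pairs that straddle the piece contribute $-\iint_{A\times A'}\delta(u,v)$, where
$$\delta(u,v)=\frac1{u+v}-\frac1{u+v+\ell}\ge0 .$$
All other pairs cancel.

Split $A\times A'$ along the line $\theta v=(1-\theta)u$, and note that
$$\int_0^{(1-\theta)u/\theta}\delta(u,v)\,dv=\ln\frac{u+\ell}{u+\theta\ell},\qquad\int_0^{\theta v/(1-\theta)}\delta(u,v)\,du=\ln\frac{v+\ell}{v+(1-\theta)\ell}.$$
So $\iint_{A\times A'}\delta$ is at most (12), which completes the induction. ∎

For $\lambda\in L^2(\mathbb R)$ with primitive $\Lambda$, and a bounded interval $J$, let $\Lambda_J$ be $\Lambda$ minus the affine function that agrees with it at the endpoints of $J$. Put $\omega(J)=\sup_J|\Lambda_J|$ and $\omega(s,r)=\omega([s-r,s+r])$. Subtracting an affine function from $\Lambda$ does not change $\Lambda_J$, so
$$J\subseteq J'\quad\Longrightarrow\quad\omega(J)\le2\,\omega(J').\tag{13}$$
The next lemma is a one-dimensional case of an estimate of Dorronsoro (1985). I include a proof.

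**Lemma 2.** $\displaystyle\int_{\mathbb R}\int_0^\infty\omega(s,r)^2\,\frac{dr}{r^3}\,ds\le12\ln2\,\|\lambda\|^2$.

**Proof:** Let $A_i(J)^2$ be the sum of the squared orthonormal Haar coefficients of $\lambda$ over the $2^i$ dyadic subintervals of $J$ of length $2^{-i}|J|$. Integrating the Haar expansion on $J$ writes $\Lambda_J$ as a uniformly convergent sum of tent functions. The tents of level $i$ have disjoint interiors, and height $\frac12(2^{-i}|J|)^{1/2}$ times the coefficient.

Put $\sigma=\sum_{i\ge0}2^{-i/2}$. Then, using Cauchy–Schwarz for the second inequality,
$$\omega(J)\le\tfrac12|J|^{1/2}\sum_i2^{-i/2}A_i(J),\qquad\frac{\omega(J)^2}{|J|}\le\frac\sigma4\sum_i2^{-i/2}A_i(J)^2 .$$
Sum over the grid of intervals $y+2^i\tau[k,k+1]$, with $i,k\in\mathbb Z$. Bessel's inequality gives $\sum_J\omega(J)^2/|J|\le\frac{\sigma^2}4\|\lambda\|^2\le3\|\lambda\|^2$.

Keep the terms with $i\le M$, average over $y\in[0,2^M\tau]$, and let $M\to\infty$:
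$$\sum_{\ell\in\tau2^{\mathbb Z}}\ell^{-2}\int_{\mathbb R}\omega([x,x+\ell])^2\,dx\le3\|\lambda\|^2 .$$
Integrate over $\tau\in[1,2)$ against $d\tau/\tau$, and substitute $\ell=2r$. ∎

**Lemma 3.** *For every $\lambda\in L^2[0,1]$ there is a function $k_\lambda(s,t)\ge0$ with $\iint_{s<t}(t-s)k_\lambda^2\le700^2\|\lambda\|^2$ such that, for every word $f$ on $[0,1]$,*
$$\Big|\int_0^1(f-\tilde f)\lambda\Big|\le\iint_{s<t}f(s)(1-f(t))\,k_\lambda(s,t)\,ds\,dt .$$

**Proof:** Extend $\lambda$ by zero. The plan is to pass from $\tilde f$ to $f$ by repeatedly splitting blocks, charging each split to the inverted pairs inside the block.

*Step 1: a mixed block contains many inverted pairs.* Let $B$ be a mixed block with mean $\theta$, and let $N(B)=\iint_{s<t,\ s,t\in B}f(s)(1-f(t))$. Let $F_1(t)$ and $F_0(t)$ be the measures of the ones and of the zeros in $B$ up to $t$. The block property says that $F_1\ge\frac\theta{1-\theta}F_0$. Hence
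$$N(B)=\int_BF_1\,dF_0\ge\tfrac12\theta(1-\theta)|B|^2 .$$

*Step 2: splitting a mixed block.* Suppose $\theta\le1/2$. The one-sided Hardy–Littlewood inequality states that, for integrable $\psi\ge0$ and $a>0$, the set of $x$ with $\sup_{u>0}u^{-1}\int_{x-u}^x\psi>a$ has measure at most $a^{-1}\int\psi$. With $\psi=f\mathbf 1_B$ and $a=4\theta$, this measure is at most $|B|/4$. So there is a point $x$ in the middle third of $B$ such that every subinterval of $B$ ending at $x$ has mean at most $4\theta$.

Split $B$ at $x$, and let $\gamma$ be the isotonic regression of $f$ computed separately on the two parts.

- On the left part, the first value of $\gamma$ is the mean of an initial segment of $B$, and the last is the mean of an interval ending at $x$. So $\gamma$ is nondecreasing within $[\theta,4\theta]$.
- On the right part, the last value is the mean of a final segment of $B$. So $\gamma$ is nondecreasing within $[0,\theta]$.

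The total variation of the function $\gamma$ inside $B$ is thus at most $3\theta+4\theta+\theta\le16\theta(1-\theta)$. If $\theta>1/2$, the same argument applied to $t\mapsto1-f(-t)$ gives a split with the same bound.

Since $\int_B(\gamma-\theta)=0$, integration by parts gives $\int_B(\gamma-\theta)\lambda=-\int_B\Lambda_B\,d\gamma$. By Step 1,
$$\Big|\int_B(\gamma-\theta)\lambda\Big|\le16\theta(1-\theta)\,\omega(B)\le32\,\frac{\omega(B)}{|B|^2}\,N(B).\tag{14}$$

*Step 3: iteration.* Start from $\gamma_0=\tilde f$ and its blocks. To obtain $\gamma_{i+1}$, split every mixed block of $\gamma_i$ as in Step 2, and replace it by the blocks of its two parts.

A mixed block of generation $i$ has length at most $(2/3)^i$ and contains a jump of $f$ in its interior. Outside the mixed blocks, $\gamma_i=f$. Since $f$ has finitely many jumps, $\gamma_i\to f$ in $L^2$. Summing (14) over all mixed blocks of all generations,
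$$\Big|\int_0^1(f-\tilde f)\lambda\Big|\le\iint_{s<t}f(s)(1-f(t))\sum_{B\ni s,t}32\,\frac{\omega(B)}{|B|^2}\,ds\,dt .$$

If $s\in B$ and $r\ge|B|$, then $\omega(B)\le2\omega(s,r)$ by (13). Since $\int_{|B|}^{3|B|/2}r^{-3}dr=5/(18|B|^2)$,
$$\frac{\omega(B)}{|B|^2}\le\frac{36}5\int_{|B|}^{3|B|/2}\omega(s,r)\,\frac{dr}{r^3}.$$
The mixed blocks containing $s$ and $t$ are nested. Their lengths are at least $t-s$, and each is at most $2/3$ of the preceding one. These ranges of integration therefore do not overlap, and the sum over blocks is at most
$$k_\lambda(s,t):=231\int_{t-s}^\infty\omega(s,r)\,\frac{dr}{r^3}.$$
This function does not depend on $f$.

*Step 4: the size of $k_\lambda$.* By Cauchy–Schwarz,
$$u\Big(\int_u^\infty\omega(s,r)\,\frac{dr}{r^3}\Big)^2\le\int_u^\infty\omega(s,r)^2\,\frac{dr}{r^4}.$$
Integrate over $u>0$ and over $s$, and apply Lemma 2:
$$\iint_{s<t}(t-s)k_\lambda^2\le231^2\cdot12\ln2\,\|\lambda\|^2\le700^2\|\lambda\|^2.\qquad∎$$

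The last lemma concerns weight-balanced trees, in the spirit of Horibe (1977). Take an ordered partition of $\mathcal Z$ into $K$ cells with masses $\nu_j>0$ and entropy $H$. Split the list of cells at the gap that makes the masses of the two parts most nearly equal. Repeat within each part until only single cells remain.

This produces $K-1$ *nodes*, one for each gap. Node $v$ splits a set $J_v\subseteq\mathcal Z$ into a left part $L_v$ and a right part $R_v$. Any two cells are separated by exactly one node. Put $a_v=\min\{\nu(L_v),\nu(R_v)\}$.

**Lemma 4.** *We have $\sum_va_v\ge H/2-1$. For $2^m$ cells of equal mass, $\sum_va_v=m/2$.*

**Proof:** The chain rule gives $H=\sum_v\nu(J_v)h(\nu(L_v)/\nu(J_v))\le\sum_v\nu(J_v)$. Also $2a_v=\nu(J_v)-\delta_v$, where $\delta_v=|\nu(L_v)-\nu(R_v)|$.

The imbalance $\delta_v$ is at most the mass of the cell next to the gap on the heavier side. This is clear if that cell is the whole side. Otherwise, if it failed, moving that cell across the gap would improve the split. Each cell borders at most two gaps, so $\sum_v\delta_v\le2$, which proves the first claim.

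For equal masses, each of the $m$ levels of the tree contributes $1/2$. ∎

## Appendix C

### Population I

Take an ordered partition into $K$ cells with $3(K-1)\pi\le1$, and number the nodes of its tree $v=1,\dots,K-1$. Define four patterns of potential treatments for each node.

| | before $J_v$ | on $L_v$ | on $R_v$ | after $J_v$ |
|---|---|---|---|---|
| $f_v$ | 0 | 1 | 0 | 1 |
| $t_v$ | 0 | 0 | 1 | 1 |
| $t_v^-$ | 0 | 1 | 1 | 1 |
| $t_v^+$ | 0 | 0 | 0 | 1 |

They satisfy $f_v+t_v=t_v^-+t_v^+$. Each node has three groups, each of mass $\pi$.

| group | $D(\cdot)$ | $Y(0)$ | $Y(1)$ |
|---|---|---|---|
| $(v,1)$ | $t_v$ | $10v$ | $10v+1$ |
| $(v,2)$ | $f_v$ | $10v+2$ | $10v+1$ |
| $(v,3)$ | $t_v$ | $10v+2$ | $10v+3$ |

Everyone else is a never-taker with $Y(0)=Y(1)=0$. The instrument is independent of the type.

The identity above shows that $p$ is nondecreasing along the cells. For two distinct cells, the individuals treated at the earlier one and untreated at the later one are exactly group $(v,2)$, where $v$ is the node separating the cells. So Assumption 3 holds.

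The observed law is also generated by a valid population. Replace the three groups of node $v$ by three others, each of mass $\pi$:

- pattern $t_v^-$ with $(Y(0),Y(1))=(10v+2,\ 10v+1)$;
- pattern $t_v^+$ with the same outcomes;
- pattern $t_v$ with $(Y(0),Y(1))=(10v,\ 10v+3)$.

In both populations, the treated outcomes $10v+1$ and $10v+3$ have masses $\pi(f_v+t_v)$ and $\pi t_v$. The untreated outcomes $10v$ and $10v+2$ have masses $\pi(1-t_v)$ and $\pi(2-f_v-t_v)$. All the new patterns are nondecreasing, so the construction of Section 3 gives an exact index representation.

### Population II

Let $\nu$ be atomless and $\pi\le1/6$. Let $m\ge0$ be the largest integer with $6\pi2^m\le1$, so that $L-4\le m\le L$. Partition $\mathcal Z$ into $2^{m+1}$ cells of equal mass, with first half $\mathcal Z_0$ and second half $\mathcal Z_1$.

Use the three groups of population I at every node except the root. These nodes have $\sum_va_v=m/2$. Divide the remaining mass equally between two residual groups: always-takers with both outcomes $-10$, and never-takers with both outcomes $0$. As before, Assumption 3 holds and $|Y(1)-Y(0)|\le1$.

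The *home half* of a node's groups is the half containing $J_v$. It is $\mathcal Z_0$ for the always-takers and $\mathcal Z_1$ for the never-takers. Each half is home to half of the population. Given the type, let $Z$ have $\nu$-density $1-2c$ on the home half and $1+2c$ on the other half. Then $Z$ has law $\nu$, and Assumption 2 holds.

Individuals with home $\mathcal Z_1$ are untreated throughout $\mathcal Z_0$. Those with home $\mathcal Z_0$ are treated throughout $\mathcal Z_1$. The observed law is therefore generated by the following valid mixture.

- With probability $1-2c$, draw a type from population II after replacing each node's groups by their valid counterparts above.
- With probability $2c$, set $D(z)=\mathbf 1\{z\in\mathcal Z_1\}$. Draw $Y(0)$ from its law among those with home $\mathcal Z_1$, and $Y(1)$ from its law among those with home $\mathcal Z_0$.
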